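# BAYES PROCEDURES BASED ON AN EQUIVARIANT ESTIMATE WHEN THE MODEL IS NOT A LOCATION MODEL

Claude

*Autonomous unpublished manuscript*

Doksum and Lo showed that, in a location model, the posterior distribution given a translation equivariant estimate has the same limit as the sampling distribution of the estimate. We remove the location model. For independent observations and any regression or regression–scale equivariant estimate, the conclusion holds in total variation, and for every data distribution under which the estimate converges to the point considered. The prior density is continuous and positive there. The other assumptions are locally uniform convergence in law at rate $\sqrt n$, polynomial tail bounds, and moment bounds on the Fisher information for location and scale. No local limit theorem is assumed: we derive one from a Hölder bound on the densities of all equivariant estimates. In smooth one-parameter models that have an inefficient regular equivariant estimate with suitable tails, the conclusion holds for all such estimates if and only if the information for location is finite. A further theorem, which needs no densities, contains that of Doksum and Lo.

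*Key words and phrases.* Partial posterior, Bernstein–von Mises theorem, equivariance, Fisher information, local limit theorem, robustness.

## 1. Introduction.

Robust estimates of location and scale are nearly always equivariant. Much is known about their limit laws and rather little about their densities. A Bayesian who conditions on such an estimate, however, uses its density as the likelihood.

Doksum and Lo (1990) avoided this difficulty by assuming that the law of $T_n-\theta$ does not depend on $\theta$. Convergence in law of the estimate $T_n$ then gives weak convergence of the posterior, even if the data do not come from the model. The assumption fails when the spread or shape of the errors changes with $\theta$, as in gamma, Weibull and lognormal families. Posteriors given robust estimates are now computed both in linear models [Lewis, MacEachern and Lee (2021)] and in general parametric families [Luciano, Robert and Ryder (2023)].

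Outside location models, the theory has mostly relied on local approximations to the density of the statistic. Clarke and Ghosh (1995) treat sample means. Yuan and Clarke (2004) treat statistics that satisfy a uniform local limit theorem. Local conditions are also assumed by Li and Fearnhead (2018) and, for small tolerances, by Frazier, Martin, Robert and Rousseau (2018, Assumption 8). In other directions, Hwang, So and Kim (2005) give sufficient conditions for asymptotic pivots, and Zhong and Ghosh (2016) start from asymptotic normality of the full posterior.

We show that when the Fisher information is finite, equivariance of the *estimate* supplies the local theory, whether or not the *model* is invariant. The estimate need not be continuous, solve an estimating equation, or have a normal limit, and the nuisance parameter may be infinite-dimensional. For a single location or scale statistic, the link between finite information and convergence of densities is due to Klaassen (1984) and Boos (1985). In dimension two or more, finite information of a density does not even make it bounded. Our main technical step is a bound that nevertheless holds in every fixed dimension, with no further derivatives and no higher moments of the score.

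Section 2 states the density bound, the limit theorems and the converse. Section 3 treats errors without densities and general rates of convergence. The results of Section 2 are proved in Section 4.

## 2. Limit theorems when the error distribution may depend on the parameter.

Let $w_1,\dots,w_n\in R^k$ be known vectors. The location problem is the case $k=1$, $w_i=1$. A point $g=(b,c)\in R^k\times R$ acts on samples, and two points are composed, by
$$(gx)_i=w_i^\top b+e^cx_i,\qquad (b_1,c_1)(b_2,c_2)=(b_1+e^{c_1}b_2,\ c_1+c_2).$$
We treat together the full group, with $d=k+1$, and the subgroup $c=0$, with $d=k$. Either is identified with $R^d$. An *equivariant estimate* is a Borel map $U_n$ into the group, defined on an invariant Borel subset of $R^n$ of full Lebesgue measure, such that $U_n(gx)=gU_n(x)$. Thus $U_n$ is a location or regression estimate $T_n$, or a pair $(T_n,\log S_n)$ with $S_n$ a scale estimate.

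The model is
$$
\begin{aligned}
&\theta\text{ has density }\pi\text{ on }\Theta\subset R^m;\\
&\text{given }\theta,\text{ a nuisance parameter }\eta\text{ has law }\Lambda_\theta;\\
&\text{given }(\theta,\eta),\ X_1,\dots,X_n\text{ are independent with Lebesgue densities }p_1,\dots,p_n.
\end{aligned}\tag{2.1}
$$
The densities are jointly measurable in $(\theta,\eta,x)$. Write $I(P)=\int p'^2/p$ for the information for location, and put
$$J_n=1+\frac1n\sum_{i=1}^n\int(1+|w_i|^2+x^2)\,\frac{p_i'(x)^2}{p_i(x)}\,dx .$$
The term $x^2$ is omitted for the subgroup $c=0$. These quantities are infinite unless the densities are locally absolutely continuous. We write $\|\cdot\|$ for the total variation ($L_1$) norm, $\Rightarrow$ for weak convergence, and $C$ for constants that do not depend on $n$.

### 2.1. *The density of an equivariant estimate.*

In the first result $p_1,\dots,p_n$ are fixed.

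**PROPOSITION 2.1.** *If $J_n<\infty$, every equivariant estimate $U_n$ has a continuous Lebesgue density $h$. Let $K\subset R^d$ be bounded and $0<\alpha<1/2$, and put*
$$\delta=(nJ_n)^{-1/2},\qquad \nu=2\alpha/(d+2\alpha).$$
*There is a constant $C$, depending only on $K$, $\alpha$ and $d$, such that for $t,t'\in K$,*
$$|h(t)-h(t')|\le C\delta^{-d-\alpha}|t-t'|^\alpha,\tag{2.2}$$
$$h(t)\le C\delta^{-d}\,P(|U_n-t|\le\delta)^\nu.\tag{2.3}$$

The first inequality turns convergence in law into convergence of densities. The second turns tail probabilities into bounds on the likelihood.

### 2.2. *Convergence of the posterior.*

Let $\Theta_0\subset\Theta$ be a bounded open neighborhood of $\theta_0$. The quantity estimated by $U_n$ is $\gamma(\theta)$, where $\gamma:\Theta_0\to R^d$ is continuously differentiable and
$$|\gamma(\theta)-\gamma(\theta')|\ge c_0|\theta-\theta'|$$
for some $c_0>0$. In particular $m\le d$. Let $\dot\gamma$ be the derivative at $\theta_0$. Let $Q_{n,\theta}$ be the law of $\sqrt n(U_n-\gamma(\theta))$ given $\theta$, with $\eta$ integrated out. The following conditions refer only to model (2.1), and the bounds are required for all large $n$.

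**(A1)** $\pi$ is bounded on $\Theta_0$, and is continuous and positive at $\theta_0$.

**(A2)** $E(J_n^{(d+1)/2}\mid\theta)\le C$ for $\theta\in\Theta_0$, and $EJ_n^{(d+1)/2}\le C$.

**(A3)** There is a distribution $G$ such that $Q_{n,\theta_n}\Rightarrow G$ whenever $\theta_n\to\theta_0$.

**(A4)** For some $\kappa>d(d+1)$ and some open ball $K$ centered at $\gamma(\theta_0)$,
$$Q_{n,\theta}(|z|>r)\le Cr^{-\kappa}\quad(\theta\in\Theta_0,\ 1\le r\le\sqrt n),\qquad P(\theta\notin\Theta_0,\ U_n\in K)\le Cn^{-\kappa/2}.$$

Let $h_n(t\mid\theta,\eta)$ be the continuous density of $U_n$, and let $h_n(t\mid\theta)$ be its average over $\Lambda_\theta$. The posterior given $U_n=t$ is the distribution with density proportional to $\pi(\theta)h_n(t\mid\theta)$. This fixes its version, which matters when the data come from outside the model.

**THEOREM 2.1.** *Let $U_n$ be equivariant and assume* (A1)–(A4). *Then $G$ has a continuous density $q$, and the following hold.*

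(a) *Suppose that $\theta_n\to\theta_0$, that $\sqrt n(t_n-\gamma(\theta_n))\to y$, and that $\int q(y-\dot\gamma v)\,dv>0$. Then the posterior density of $u=\sqrt n(\theta-\theta_n)$ given $U_n=t_n$ converges in $L_1$ to*
$$q(y-\dot\gamma u)\Big/\int q(y-\dot\gamma v)\,dv .$$

(b) *Let $m=d$. Let the sequence $X_1,X_2,\dots$ have any law $H$ under which $U_n\to\gamma(\theta_0)$ almost surely, and put $\hat\theta_n=\gamma^{-1}(U_n)$. Then the posterior computed from* (2.1) *satisfies*
$$\big\|\mathcal L\big(\sqrt n\,\dot\gamma(\hat\theta_n-\theta)\mid U_n\big)-G\big\|\to0\quad\text{a.s. }[H].$$
*If $U_n\to\gamma(\theta_0)$ in $H$-probability, the conclusion holds in $H$-probability.*

In (b) the actual observations may be discrete or dependent, and no rate is required under $H$. In particular, the posterior is consistent. With $\gamma(\theta)=\theta$, part (b) is the conclusion of Theorem 2.2 of Doksum and Lo (1990), strengthened to total variation. Part (a) also allows more statistics than parameters. If $G=N(0,\Sigma)$, its limit is normal with covariance $(\dot\gamma^\top\Sigma^{-1}\dot\gamma)^{-1}$.

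**EXAMPLE.** Suppose that the error distribution of an instrument is unknown and varies with the quantity measured. Let $\mathcal F$ be a weakly compact set of distributions symmetric about zero, with $\sup_{\mathcal F}I(F)<\infty$. Given $\theta$, draw $F$ from a prior $\Lambda_\theta$ on $\mathcal F$, and let the $X_i-\theta$ be i.i.d. $F$. Assume (A1) and that $\theta\mapsto\Lambda_\theta$ is weakly continuous at $\theta_0$. Let $T_n$ be the Hodges–Lehmann estimate, the median of $(X_i+X_j)/2$, $i<j$.

The densities $f$ of the members of $\mathcal F$ are uniformly bounded and equicontinuous, so $F\mapsto f$ is continuous in $L_2$. The density $2(f*f)(2x)$ of the average of two errors is therefore continuous in $(F,x)$, and it is positive at $x=0$. Hoeffding's inequality for $U$-statistics gives
$$P(\sqrt n|T_n-\theta|>r\mid\theta,F)\le2e^{-r^2/C},\qquad 0<r\le\sqrt n,$$
and hence (A4). Along any sequence $F_n\to F$, projection of the same $U$-statistic gives the usual limit $N(0,\tau_F^2)$, where $\tau_F^{-2}=12(\int f^2)^2$. Thus (A3) holds, and whenever $T_n\to\theta_0$ the posterior of $\sqrt n(\theta-T_n)$ converges in total variation to
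$$\int N(0,\tau_F^2)\,\Lambda_{\theta_0}(dF).$$

As Doksum and Lo observed, the limit is determined by the model and not by $H$. Conditioning also on a standard error makes the two agree, without requiring $H$ to belong to the model.

**COROLLARY 2.1.** *In the location problem let $U_n=(T_n,\log S_n)$, $\theta=(\mu,\log\tau)$, $\theta_0=(\mu_0,\log\tau_0)$ and $\gamma(\theta)=\theta$. Assume* (A1)–(A4), *and that the first marginal of $G$ is $N(0,\tau_0^2)$. Suppose that under $H$, $S_n\to\tau_0$ in probability and $\sqrt n(T_n-\mu_0)\Rightarrow N(0,\tau_0^2)$. Then equal-tailed posterior intervals for $\mu$ given $U_n$ have asymptotically their nominal coverage under $H$.*

**PROOF.** By Theorem 2.1(b), the posterior $a$-quantile of $\mu$ is $T_n+n^{-1/2}\{\tau_0\Phi^{-1}(a)+o_P(1)\}$, where $\Phi$ is the standard normal distribution function. □

If the data are drawn from the Bayesian model itself, all uniformity in the parameters can be dropped, together with the tail bounds and the continuity of $\pi$.

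**THEOREM 2.2.** *In* (2.1) *let $m=d$ and let $U_n$ be equivariant. Suppose that, given almost any $(\theta,\eta)$, $\sup_nJ_n<\infty$ and $\sqrt n(U_n-\theta)\Rightarrow G_{\theta,\eta}$. Put $G_\theta=\int G_{\theta,\eta}\Lambda_\theta(d\eta)$, extended to all of $R^d$ as a Markov kernel. Then, with the expectation taken under* (2.1),
$$E\big\|\mathcal L(\sqrt n(U_n-\theta)\mid U_n)-G_{U_n}\big\|\to0 .$$

**REMARK 2.1.** We do not claim that the exponent in (A4) is the best possible, but some tail condition is needed in Theorem 2.1, even for consistency. Let $\pi$ be uniform on $(-1,1)$ and let the $X_i$ be i.i.d. $N(\theta,e^{2\theta})$, with sample mean $\bar X$ and standard deviation $s_n$. Let $E_n$ be an event of probability $n^{-1/4}$ determined by the standardized residuals, and hence independent of $(\bar X,s_n)$. The translation equivariant estimate
$$T_n=\bar X-1_{E_n}\log s_n$$
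satisfies (A1)–(A3) at $\theta_0=0$.

Given $\theta$ and $E_n$, the density of $\sqrt nT_n$ converges, uniformly in both arguments, to that of $N(0,e^{2\theta}+1/2)$. At $T_n=y/\sqrt n$ with $y$ bounded, $E_n$ therefore contributes a term of order $n^{1/4}$ to the likelihood of every $\theta$. The contribution of its complement has a bounded integral over $\theta$. So the posterior does not concentrate when the true value is $0$.

### 2.3. *Necessity of finite information.*

Now let the $X_i$ be i.i.d. $P_\theta$ given $\theta\in\Theta\subset R$, with Lebesgue densities and no nuisance parameter. Call a sequence of translation equivariant estimates $T_n$ *regular with variance* $\tau^2>0$ if, for each $u$,
$$\sqrt n(T_n-\theta_0)\Rightarrow N(u,\tau^2)\quad\text{under }\theta_0+u/\sqrt n,\tag{2.4}$$
and if, for some $\kappa>1$,
$$P_\theta(\sqrt n|T_n-\theta|>r)\le Cr^{-\kappa},\qquad\theta\in\Theta,\ 1\le r\le\sqrt n.\tag{2.5}$$

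**THEOREM 2.3.** *Let $\{P_\theta\}$ be differentiable in quadratic mean at an interior point $\theta_0$, with information $I_0>0$ for $\theta$. Let $\pi$ be bounded, and continuous and positive at $\theta_0$. Suppose that some regular sequence has variance greater than $1/I_0$. Then the following are equivalent.*

(i) *$I(P_{\theta_0})<\infty$.*

(ii) *For every regular sequence $T_n$, with variance $\tau^2$ say, the posterior of $\sqrt n(\theta-T_n)$ given $T_n$ converges to $N(0,\tau^2)$ in total variation, in $P_{\theta_0}$-probability.*

(iii) *Statement* (ii) *holds with weak convergence in place of total variation.*

Consider gamma distributions with known shape $a$, indexed by their median $\theta$ in a compact interval of $(0,\infty)$. The sample median is regular and inefficient. Hence the conclusion of Doksum and Lo extends to all regular sequences exactly when $a>2$.

When (i) fails, the proof changes an inefficient regular estimate by $o(n^{-1/2})$, uniformly over all samples, and thereby changes the limiting posterior. So no amount of uniformity in the convergence in law can replace (i).

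## 3. A limit theorem when the errors need not have densities.

Doksum and Lo allow any error distribution and rates other than $\sqrt n$. Both features can be kept if the error law varies smoothly with $\theta$.

In this section $\Theta$ is an open interval, $T_n$ is any real statistic, $a_n\to\infty$, and $Q_{n,\theta}$ is the law of $Z_n=a_n(T_n-\theta)$ given $\theta$. Let $d_H$ be the $L_2$ distance between root densities. Assume that
$$d_H(Q_{n,\theta},Q_{n,\theta'})\le La_n|\theta-\theta'|,\qquad\theta,\theta'\in\Theta.\tag{3.1}$$
The equivariance condition of Doksum and Lo is the case $L=0$. More generally, (3.1) holds if $T_n$ is translation equivariant, $a_n\ge\sqrt n$, and the $X_i-\theta$ are i.i.d. $F_\theta$ with $d_H(F_\theta,F_{\theta'})\le L|\theta-\theta'|$. This is because $d_H^2$ is subadditive over products and is not increased by passing to a statistic. The $F_\theta$ may be discrete or singular.

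Under (3.1) the $Q_{n,\theta}$ are dominated by a mixture $\lambda_n$ of those with rational $\theta$. Their root densities form a Lipschitz curve in $L_2(\lambda_n)$. Such a curve is the integral of its derivative, which has norm at most $La_n$. Integrating a jointly measurable version of the derivative gives densities $q_n(\theta,z)$ that are locally absolutely continuous in $\theta$. By the Cauchy–Schwarz inequality, for almost every $\theta$ and all Borel sets $A$,
$$\int_A|\partial_\theta q_n(\theta,z)|\,\lambda_n(dz)\le2La_n\,Q_{n,\theta}(A)^{1/2}.\tag{3.2}$$
The substitution $t=\theta+z/a_n$ shows that a version of the posterior of $Z_n$ given $T_n=t$ is proportional to
$$\pi(t-z/a_n)\,q_n(t-z/a_n,z)\,\lambda_n(dz),\tag{3.3}$$
read as zero when $t-z/a_n\notin\Theta$. We use this version. For $L=0$ it is the one used by Doksum and Lo.

**THEOREM 3.1.** *Let $\pi$ be bounded, and continuous and positive at $\theta_0\in\Theta$. Assume* (3.1), *and that $Q_{n,\theta_n}\Rightarrow G$ whenever $\theta_n\to\theta_0$. If $L>0$, assume also that $Q_{n,\theta}(|z|>r)\le Cr^{-\kappa}$ for some $\kappa>2$, all $\theta\in\Theta$, all $r>0$ and all large $n$. Then*
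$$\mathcal L(Z_n\mid T_n=t_n)\Rightarrow G\quad\text{whenever }t_n\to\theta_0 .$$
*In particular, this convergence holds almost surely, or in probability, under any law for which $T_n\to\theta_0$ in the same sense.*

**PROOF.** The intervals $\mathcal I_n=a_n(t_n-\Theta)$ eventually contain any bounded set. For $u\in\mathcal I_n$ put $R_{n,u}=Q_{n,t_n-u/a_n}$, with density $f_n(u,z)=q_n(t_n-u/a_n,z)$. Let $\bar R_n$ be the measure $f_n(z,z)\lambda_n(dz)$ on $\mathcal I_n$. We show that $\bar R_n\Rightarrow G$.

Let $A$ be a bounded interval whose endpoints are not atoms of $G$. Split it into finitely many such intervals $A_j$ of lengths $|A_j|\le\varepsilon$, and pick $u_j\in A_j$. Integrating $\partial_uf_n(u,z)$ from $u_j$ to $z$ and using (3.2), we get
$$|\bar R_n(A_j)-R_{n,u_j}(A_j)|\le2L\int_{A_j}R_{n,u}(A_j)^{1/2}\,du .$$
Since $R_{n,u}\Rightarrow G$ for each $u$,
$$\limsup_n|\bar R_n(A)-G(A)|\le2L\sum_j|A_j|\,G(A_j)^{1/2}\le2L(\varepsilon|A|)^{1/2}.$$
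Hence $\bar R_n(A)\to G(A)$. Integrating from $0$ to $z$ instead gives
$$\bar R_n(|z|>M)\le R_{n,0}(|z|>M)+2L\int_{\mathcal I_n}R_{n,u}\big(|z|>\max(M,|u|)\big)^{1/2}du .$$
The last term vanishes if $L=0$, and is at most $CM^{1-\kappa/2}$ otherwise. So $\bar R_n\Rightarrow G$.

Finally, the factor $\pi(t_n-z/a_n)$ in (3.3) is bounded and tends to $\pi(\theta_0)>0$ uniformly for bounded $z$. □

**REMARK 3.1.** Our conditions concern the law of the estimate with the nuisance parameter integrated out. This matters for a Dirichlet error distribution $F$. The proof of Theorem 3.1 of Doksum and Lo (1990) conditions on the absence of ties as well as on $T_n$, and that theorem should be read accordingly.

Given $T_n$ alone, the posterior can be inconsistent. Take a Cauchy base measure, a normal $\pi$ and the sample median. Then $T_n-\theta$ converges to the almost surely unique median of $F$. The law $Q$ of this median is nondegenerate, because each $F(x)$ has a beta distribution. By (3.3) with $a_n=1$, the posterior of $T_n-\theta$ tends, as $T_n\to\theta_0$, to the nondegenerate law proportional to $\pi(\theta_0-z)Q(dz)$.

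## 4. Proofs of the results of Section 2.

Let $B$ be the closed unit ball of $R^d$. For functions on $B$ put
$$\|f\|_\alpha=\sup_u|f(u)|+\sup_{u\ne v}\frac{|f(u)-f(v)|}{|u-v|^\alpha}.$$
This norm is submultiplicative. Kolmogorov's continuity criterion has long been applied to likelihood ratios; see Ibragimov and Has'minskii (1981). It calls for moments of high order. In the following lemma we obtain them by first setting aside the observations with large scores.

**LEMMA 4.1.** *Let $y_i(u,x)\ge0$, $i=1,\dots,n$, be measurable functions such that, for $u,v\in B$,*
$$\int y_i(u,x)^2dx=1,\qquad|y_i(u,x)-y_i(v,x)|\le D_i(x)|u-v|^{1/2}.$$
*Put $e_i=\int D_i^2$ and suppose that $\sum e_i\le a$. Then for $0<\alpha<1/2$,*
$$\int_{R^n}\Big\|\prod_{i=1}^ny_i(\cdot,x_i)\Big\|_\alpha^2dx\le C(a,\alpha,d).$$

**PROOF.** Let $E_i=\{x:y_i(0,x)>2D_i(x)\}$. Off $E_i$ we have $y_i(u,x)\le3D_i(x)$ and $\|y_i(\cdot,x)\|_\alpha\le5D_i(x)$.

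Take independent $X_i$ with densities $y_i(0,\cdot)^2$, and put
$$W_i(u)=\Big(\frac{y_i(u,X_i)}{y_i(0,X_i)}-1\Big)1_{E_i}(X_i),\qquad M_i=\frac{D_i(X_i)}{y_i(0,X_i)}1_{E_i}(X_i).$$
Then
$$|W_i(u)|\le M_i\le\tfrac12,\qquad|W_i(u)-W_i(v)|\le M_i|u-v|^{1/2},\qquad EM_i^2\le e_i .$$
For $S\subset\{1,\dots,n\}$ let $L_S=\sum_{i\in S}\log(1+W_i)$. Split $R^n$ according to the set $S=\{i:x_i\in E_i\}$. By submultiplicativity, the integral in the lemma is at most
$$\sum_SE\|e^{L_S}\|_\alpha^2\prod_{i\notin S}25e_i\ \le\ e^{25a}\max_SE\|e^{L_S}\|_\alpha^2.\tag{4.1}$$

Fix $u\ne v$. Since $y_i(u,\cdot)^2$ and $y_i(v,\cdot)^2$ have the same integral,
$$0=2E\{W_i(u)-W_i(v)\}+E\{W_i(u)^2-W_i(v)^2\}+\int_{E_i^c}\{y_i(u,x)^2-y_i(v,x)^2\}dx .$$
The last two terms are bounded in absolute value by $2e_i|u-v|^{1/2}$ and $6e_i|u-v|^{1/2}$. Hence $|E\{W_i(u)-W_i(v)\}|\le4e_i|u-v|^{1/2}$. Put
$$\zeta_i=\frac{\log(1+W_i(u))-\log(1+W_i(v))}{|u-v|^{1/2}} .$$
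On $|w|\le M_i$, the derivatives of $\log(1+w)$ and $\log(1+w)-w$ are bounded by $2$ and $2M_i$. It follows that
$$|\zeta_i|\le2M_i\le1,\qquad E\zeta_i^2\le4e_i,\qquad|E\zeta_i|\le6e_i .$$
By Taylor's formula and independence, for every real $s$,
$$E\exp\Big(s\sum_{i\in S}\zeta_i\Big)\le\exp\{(6|s|+2s^2e^{|s|})a\}.$$

Thus $\{L_S(u)-L_S(v)\}/|u-v|^{1/2}$ has bounded exponential moments of every order. Since $L_S(0)=0$, so has $L_S(u)$. The inequality $|e^x-e^y|\le|x-y|(e^x+e^y)$ and the Cauchy–Schwarz inequality give, for every $r\ge2$,
$$E|e^{L_S(u)}-e^{L_S(v)}|^r\le C(a,r)|u-v|^{r/2}.$$
By Kolmogorov's criterion [Revuz and Yor (1999), Theorem I.2.1], this bounds the $r$th moment of the $\alpha$-Hölder seminorm of the continuous process $e^{L_S}$, provided $\alpha<1/2-d/r$. The bound depends only on $C(a,r)$, $r$, $\alpha$ and $d$. (To work on a cube, compose with the projection onto $B$.) Choose $r$ large and recall that $e^{L_S(0)}=1$. Then the right side of (4.1) is bounded as required. □

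**PROOF OF PROPOSITION 2.1.** We begin with a formula for the density, which is a form of the conditioning argument of Pitman (1939). Write $U=U_n$ and $r_i=\sqrt{p_i}$. Finite information implies that $r_i$ is locally absolutely continuous, with $4r_i'^2=p_i'^2/p_i$ almost everywhere on $\{p_i>0\}$ and $r_i'=0$ almost everywhere elsewhere. For $g=(b,c)$ put
$$Y(g,x)=e^{kc/2}\prod_{i=1}^ne^{-c/2}r_i\big(e^{-c}(x_i-w_i^\top b)\big).$$
Then $e^{-kc}Y(g,\cdot)^2$ is the density of $gX$. We claim that for any probability density $\omega$ on $R^d$,
$$h_\omega(t)=\int\omega(U(x))\,Y\big(U(x)t^{-1},x\big)^2dx\tag{4.2}$$
is a density of $U(X)$.

For fixed $x$, with $U(x)=(b_1,c_1)$, substitute
$$t=g^{-1}U(x)=\big(e^{-c}(b_1-b),\,c_1-c\big),\qquad dt=e^{-kc}dg .$$
For measurable $\phi\ge0$, equivariance gives
$$\int\phi\,h_\omega\,dt=\int E\big[\omega(U(gX))\,\phi(g^{-1}U(gX))\big]dg=E\Big[\phi(U(X))\int\omega(gU(X))\,dg\Big].$$
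The inner integral is $1$, because right multiplication has Jacobian $1$. This proves the claim.

Next we show that, for fixed $R$ and $\rho=R\delta$,
$$\int\|Y(\rho\,\cdot,x)\|_\alpha^2\,dx\le C(R,\alpha,d).\tag{4.3}$$
Note that $\rho\le R$. Fix $i$ and let $\sigma(x)=1+|w_i|+|x|$, omitting $|x|$ for the subgroup $c=0$. For $u\in B$ and $(b,c)=\rho u$, put $\xi_u(x)=e^{-c}(x-w_i^\top b)$. Then
$$|\xi_u(x)-\xi_v(x)|\le C\rho\,\sigma(x)|u-v|.$$
The set $A(x)=\{\xi_u(x):u\in B\}$ is an interval, so the Cauchy–Schwarz inequality gives
$$|r_i(\xi_u(x))-r_i(\xi_v(x))|\le CV_i(x)|u-v|^{1/2},\qquad V_i(x)^2=\rho\,\sigma(x)\int_{A(x)}r_i'(s)^2ds .$$
If $s\in A(x)$, then $|x-s|\le C\rho\,\sigma(s)$ and $\sigma(x)\le C\sigma(s)$. By Fubini's theorem,
$$\int V_i^2\le C\rho^2\int\sigma(s)^2r_i'(s)^2ds .$$
The functions $y_i(u,x)=e^{-c/2}r_i(\xi_u(x))$ therefore satisfy the conditions of Lemma 4.1 with $D_i=C(V_i+\rho r_i)$, and
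$$\sum_i\int D_i^2\le C\rho^2nJ_n=CR^2 .$$
The remaining factor $e^{kc/2}$ has bounded norm, and (4.3) follows.

Now fix $t_0\in K$ and take $\omega$ uniform on the ball $B_0$ of radius $\delta\le1$ about $t_0$. The map $(v,t)\mapsto vt^{-1}$ is smooth and vanishes on the diagonal. So there is $R=R(K)$ such that
$$|vt^{-1}|\le R\delta,\qquad|vt^{-1}-vt'^{-1}|\le R|t-t'|\qquad(v,t,t'\in B_0).$$
Since $\omega\le C\delta^{-d}$, (4.2), (4.3) and Minkowski's inequality give, on $B_0$,
$$\sqrt{h_\omega(t)}\le C_1\delta^{-d/2},\qquad\big|\sqrt{h_\omega(t)}-\sqrt{h_\omega(t')}\big|\le C_1\delta^{-d/2}\Big(\frac{|t-t'|}\delta\Big)^\alpha.\tag{4.4}$$
Continuous versions of a density agree on overlapping open balls. As $K$ is arbitrary, they define a continuous density $h$ on $R^d$.

Inequality (2.2) follows from the two bounds in (4.4) when $|t-t'|\le\delta$, and from the first bound otherwise. For (2.3), put $s=\delta^{d/2}\sqrt{h(t_0)}\le C_1$. By (4.4), $\delta^{d/2}\sqrt h\ge s/2$ within distance $\delta\{s/(2C_1)\}^{1/\alpha}$ of $t_0$. Hence
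$$P(|U-t_0|\le\delta)\ge s^{2+d/\alpha}/C,$$
which is (2.3). □

**PROOF OF THEOREM 2.1.** As $\alpha\uparrow1/2$, $\nu\uparrow1/(d+1)$. So we can fix $\alpha$ with $\kappa\nu>d$. The density of $Q_{n,\theta}$ is
$$q_{n,\theta}(z)=n^{-d/2}h_n\big(\gamma(\theta)+z/\sqrt n\mid\theta\big).$$
Let $\theta_n'\to\theta_0$. Average (2.2) and (2.3) over $\eta$ and use (A2). On any compact set, and for large $n$, the functions $q_{n,\theta_n'}$ are then uniformly bounded and uniformly $\alpha$-Hölder. By (A3), every locally uniform limit of a subsequence is a density of $G$. The Arzelà–Ascoli theorem, used as in Boos (1985), shows that $G$ has a continuous density $q$ and that
$$q_{n,\theta_n'}\to q\quad\text{locally uniformly}.\tag{4.5}$$

The posterior density of $u$ in (a) is proportional to
$$f_n(u)=\pi(\theta)\,n^{-d/2}h_n(t_n\mid\theta),\qquad\theta=\theta_n+u/\sqrt n .$$
For fixed $u$ we have $\sqrt n(t_n-\gamma(\theta))\to y-\dot\gamma u$. By (A1) and (4.5),
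$$f_n(u)\to\pi(\theta_0)\,q(y-\dot\gamma u).$$
It remains to prove that this convergence holds in $L_1$.

For large $n$ the ball of radius $n^{-1/2}$ about $t_n$ lies in $K$. Since $\delta\le n^{-1/2}$, (2.3) gives
$$n^{-d/2}h_n(t_n\mid\theta,\eta)\le CJ_n^{d/2}\,P\big(|U_n-t_n|\le n^{-1/2}\mid\theta,\eta\big)^\nu.\tag{4.6}$$
We average this by Hölder's inequality with exponents $1/(1-\nu)$ and $1/\nu$. The power of $J_n$ that appears is
$$\frac d{2(1-\nu)}=\frac{d+2\alpha}2<\frac{d+1}2,$$
so (A2) applies.

First let $\theta\in\Theta_0$ and average over $\eta$. For large $n$, the event in (4.6) implies
$$\sqrt n|U_n-\gamma(\theta)|\ge c_0|u|-|y|-2 .$$
Also $|u|\le C\sqrt n$, because $\Theta_0$ is bounded. By (A4), the probability of the event given $\theta$ is at most $C(1+|u|)^{-\kappa}$. Thus
$$f_n(u)\le C(1+|u|)^{-\kappa\nu}\qquad(\theta\in\Theta_0),$$
and this bound is integrable on $R^m$.

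Next average (4.6) over $(\theta,\eta)$ on $\{\theta\notin\Theta_0\}$. This gives
$$\int_{\theta\notin\Theta_0}f_n(u)\,du\le Cn^{m/2}P(\theta\notin\Theta_0,\ U_n\in K)^\nu\le Cn^{(m-\kappa\nu)/2}\to0 .$$
Dominated convergence and normalization prove (a).

If $m=d$, then $\dot\gamma$ is nonsingular, and $\gamma^{-1}$ is defined and continuous near $\gamma(\theta_0)$. For any $t_n\to\gamma(\theta_0)$, apply (a) with $\theta_n=\gamma^{-1}(t_n)$ and $y=0$. The posterior density of $-\dot\gamma u$ then converges to $q$ in $L_1$. This proves the almost sure statement in (b). The statement in probability follows by passing to almost surely convergent subsequences. □

The last two proofs use an elementary inequality. Suppose that two finite measures on a product space have first marginals $M,M'$ and conditional distributions $k_t,k_t'$. Then
$$\int\|k_t-k_t'\|\,M(dt)\le\|Mk-M'k'\|+\|M'-M\|\le2\|Mk-M'k'\|.\tag{4.7}$$

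**PROOF OF THEOREM 2.2.** Put $Z_n=\sqrt n(U_n-\theta)$. For almost every fixed $(\theta,\eta)$, the argument for (4.5) and Scheffé's theorem show that the law of $Z_n$ converges to $G_{\theta,\eta}$ in total variation. By bounded convergence, the joint density $j_n$ of $(\theta,Z_n)$ converges in $L_1$ to a density $j$ of $\pi(\theta)\,d\theta\,G_\theta(dz)$.

The density of $(U_n,Z_n)$ is $j_n(t-z/\sqrt n,z)$. This change of variables preserves the $L_1$ norm. Moreover $j(t-z/\sqrt n,z)\to j(t,z)$ in $L_1$, as is seen by approximating $j$ by continuous functions of compact support. So the law of $(U_n,Z_n)$ converges in total variation to $\pi(t)\,dt\,G_t(dz)$. Now apply (4.7) with $M$ the law of $U_n$. □

**PROOF OF THEOREM 2.3.** Write $P_0=P_{\theta_0}$, with density $p_0$ and score $\dot\ell$, and put $u=\sqrt n(\theta-\theta_0)$. Let $\mathcal S$ be the class of bounded $C^1$ functions $s$ with bounded derivative and $\int s\,dP_0=0$. The score lies in the $L_2(P_0)$ closure of $\mathcal S$. Clearly (ii) implies (iii).

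*Proof that* (i) *implies* (ii). Let $R_{n,u}$ be the law of $Y_n=\sqrt n(T_n-\theta_0)$ under $\theta_0+u/\sqrt n$. We first show that for each $u$,
$$\|R_{n,u}-N(u,\tau^2)\|\to0.\tag{4.8}$$
Choose $s\in\mathcal S$ within $\varepsilon$ of $\dot\ell$. Let $\tilde R_n$ be the law of $Y_n$ for a sample from $\tilde p_n=p_0(1+us/\sqrt n)$. Differentiability in quadratic mean gives
$$\limsup_n\sqrt n\,d_H(\tilde p_n,p_{\theta_0+u/\sqrt n})\le|u|\varepsilon/2,$$
and hence $\limsup\|\tilde R_n-R_{n,u}\|\le|u|\varepsilon$.

The $\tilde R_n$ are tight, by contiguity to $P_0^n$. By (i), the location information of $\tilde p_n$ is bounded for large $n$. Proposition 2.1, the Arzelà–Ascoli theorem and tightness therefore make $\{\tilde R_n\}$ relatively compact in total variation. The norm is lower semicontinuous under weak convergence, so by (2.4) every limit point is within $|u|\varepsilon$ of $N(u,\tau^2)$. The upper limit in (4.8) is thus at most $2|u|\varepsilon$, and (4.8) follows.

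Fix $M$ and consider the measures
$$\pi(\theta_0+u/\sqrt n)\,du\,R_{n,u}(dy)\quad\text{on }\{|y|\le M\}.$$
By (2.5), $R_{n,u}[-M,M]\le C(1+|u|)^{-\kappa}$ for $|u|\le\sqrt n$, and the region $|u|>\sqrt n$ has mass $O(n^{(1-\kappa)/2})$. By (4.8) and dominated convergence, these measures converge in total variation to $\pi(\theta_0)\,du\,N(u,\tau^2)(dy)$ on $\{|y|\le M\}$. The limit has $y$-marginal $\pi(\theta_0)dy$ and conditional law $N(y,\tau^2)$ for $u$. By (4.7), for any version of the posterior,
$$\int_{-M}^M\|\mathcal L(u\mid Y_n=y)-N(y,\tau^2)\|\,dy\to0 .$$
Since $M$ is arbitrary, this and (4.8) at $u=0$ prove (ii).

*Proof that* (iii) *implies* (i). Suppose that $I(P_0)=\infty$, and let $T_n$ be regular with $\tau^2>1/I_0$. We use the familiar device of storing one statistic in the remote digits of another. Infinite information makes it possible to do this equivariantly. Probability statements refer to $P_0$ unless we say otherwise.

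We first construct translation equivariant $A_n$ with $\sqrt nA_n\to0$ in probability; compare Stone (1974). By Huber (1964, Theorem 3),
$$I(P_0)=\sup_\psi\Big(\int\psi'dP_0\Big)^2\Big/\int\psi^2dP_0,$$
where $\psi$ ranges over the $C^1$ functions of compact support with $\int\psi^2dP_0>0$. For such a $\psi$ with $\int\psi'dP_0\ne0$, the statistic
$$A_n^\psi=T_n-\theta_0+\frac{n^{-1}\sum_i\psi(X_i-T_n+\theta_0)-\int\psi\,dP_0}{\int\psi'dP_0}$$
is translation equivariant. Since $\psi'$ is uniformly continuous and $T_n-\theta_0=O_P(n^{-1/2})$, a Taylor expansion shows that $\sqrt nA_n^\psi$ is asymptotically normal with mean zero and variance $\operatorname{Var}\psi(X_1)/(\int\psi'dP_0)^2$. This variance can be made arbitrarily small. Letting $\psi$ change slowly enough with $n$ gives $A_n$. Choose constants $\delta_n>0$ such that $\sqrt n\delta_n\to0$ and $A_n/\delta_n\to0$ in probability.

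Let $\Delta_n=n^{-1/2}\sum\dot\ell(X_i)$. For $s\in\mathcal S$, the statistic $n^{-1/2}\sum s(X_i-A_n)$ is translation invariant, and it differs from $n^{-1/2}\sum s(X_i)$ by at most $\sqrt n|A_n|\sup|s'|$. Letting $s$ approach $\dot\ell$ slowly gives invariant statistics $W_n=\Delta_n+o_P(1)$. Define
$$T_n^*=A_n+\delta_n\Big(\Big\lfloor\frac{T_n-A_n}{\delta_n}\Big\rfloor+\Phi(W_n)\Big).$$
This estimate is translation equivariant, and $|T_n^*-T_n|\le\delta_n$ for all samples. So it is regular with variance $\tau^2$. Since $\Delta_n$ is tight and $A_n/\delta_n\to0$, the fractional part of $T_n^*/\delta_n$ is $\Phi(\Delta_n)+o_P(1)$. Hence there is a function $\Delta_n^*$ of $T_n^*$ alone with $\Delta_n^*=\Delta_n+o_P(1)$.

Let a superscript $1$ denote conditioning on $|u|\le1$, and let $P_n^1$ be the marginal law of the sample under the conditioned prior. We use the local part of the Bernstein–von Mises theorem [van der Vaart (1998), proof of Theorem 10.1]. It requires only differentiability in quadratic mean, $I_0>0$, and a prior density continuous and positive at $\theta_0$. It states that $P_n^1$ and $P_0^n$ are mutually contiguous and that
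$$\big\|\mathcal L^1(u\mid X_1,\dots,X_n)-N^1(\Delta_n/I_0,1/I_0)\big\|\to0$$
in $P_n^1$-mean. By contiguity we may replace $\Delta_n$ by $\Delta_n^*$. Take conditional expectations given $T_n^*$ under $P_n^1$ and use Jensen's inequality. This yields
$$\big\|\mathcal L^1(u\mid T_n^*)-N^1(\Delta_n^*/I_0,1/I_0)\big\|\to0\tag{4.9}$$
in $P_n^1$-mean, and therefore in $P_0^n$-probability. Contiguity also shows that the choice of version of the posterior is immaterial.

Suppose that (iii) held. Since $Y_n^*=\sqrt n(T_n^*-\theta_0)$ is tight, the Lévy distance from $\mathcal L^1(u\mid T_n^*)$ to $N^1(Y_n^*,\tau^2)$ would tend to zero in probability. But for each $M$ the families
$$\{N^1(a,\tau^2):|a|\le M\}\quad\text{and}\quad\{N^1(a,1/I_0):|a|\le M\}$$
are compact. They are disjoint, because their log densities have different quadratic terms. So they are a positive distance apart. As $Y_n^*$ and $\Delta_n^*$ are tight, this contradicts (4.9). □
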